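# Block-Coordinate Frank–Wolfe Under Arbitrary Order: The Epoch Complexity Is Doubly Exponential in the Number of Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Block-coordinate Frank–Wolfe (BCFW) converges under any proper sampling of the blocks that is independent across iterations. We determine what happens without independence. The $K$ blocks may be activated in any order, and time is counted in epochs, each ending once every block has been activated. For smooth convex objectives, BCFW with short steps or line search still converges, at a rate that depends neither on the dimension nor on the lengths of the epochs. However, the worst-case number of epochs needed for relative accuracy $\varepsilon$ rises from order $1/\varepsilon$ to $\varepsilon^{-\Theta(2^{K/2})}$. For short steps, the change begins at exactly four blocks: up to logarithms, the complexity is $\varepsilon^{-1}$ for $K\le3$ and $\varepsilon^{-2}$ for $K=4$. The lower bound uses a periodic order and a product of $\ell_1$-balls. The bounds for general $K$ also hold for block projected gradient descent and exact block minimization.**

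***Index Terms*— Arbitrary sampling, block-coordinate Frank–Wolfe, distributed optimization, lower bounds.**

## I. Introduction

In featurewise distributed learning, each of $K$ user nodes controls one block of the decision variable. To analyze this setting, Lou and Cheung [1] introduced BCFW under arbitrary sampling and proved

$$\mathbb E f(x^t)-f(x^*)\le \frac{2\,(h^0+C_f^{\mathbb E\mathcal S}/p_{\min})}{p_{\min}t+2}. \tag{1}$$

Here $h^0$ is the initial error, $C_f^{\mathbb E\mathcal S}$ is their expected curvature, and $p_{\min}$ is the smallest probability with which a block is sampled. They impose two assumptions, which they describe as minimal: every block has positive probability, and the sampling is independent across iterations. The first is plainly necessary. This article asks what the second is worth.

Without independence, marginal probabilities say little, since one block can be repeated for an arbitrarily long time. The natural replacement for $p_{\min}t$ is the number $r$ of *epochs*, that is, consecutive stretches in which every block is activated. For a fixed independent sampling, (1) is a rate of order $1/r$. We ask whether any rate in $r$ survives an arbitrary order, and which one.

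### A. Motivating Example: Nodes With Irregular Availability

Suppose that a server lets a node take a step, using the current gradient, whenever that node is available. A fast node may then take many steps between two steps of a slow one. With line search, no step increases the objective, so the extra steps look harmless.

If the server refuses repeated steps within an epoch, $O(K/\varepsilon)$ epochs of short steps suffice by [7]. We show that accepting them can make the number of epochs doubly exponential in $K$.

### B. Contributions

Let $N_K(\varepsilon)$ be the worst-case number of epochs that end with relative error above $\varepsilon$, as defined in Section III-A. Put

$$P=2^{\lceil K/2\rceil},\qquad Q=1+2^{\lfloor K/2\rfloor-2}.$$

*1) Convergence Under Every Order:* We prove $N_K(\varepsilon)\le4\varepsilon(3K^4/\varepsilon)^P$ (Theorem 1). The bound holds for every realization of the order, so it covers dependent and adaptive samplings.

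*2) A Lower Bound of the Same Growth:* For $K\ge4$ and $\varepsilon\le(10K)^{-7}$, we prove $N_K(\varepsilon)\ge(10^6K^5\varepsilon)^{-Q}$ (Theorem 3). The two exponents of $1/\varepsilon$ are within a factor of eight for every $K\ge 4$.

*3) The Threshold at Four Nodes:* For short steps and $K\le4$, we determine the complexity up to logarithms (Theorem 2 and Corollary 1).

Section II reviews related work. Sections III and IV prove the upper and lower bounds, and Section V concludes.

## II. Related Work

### A. Activation Rules and Known Convergence Results

*1) Independent Sampling:* The classical method has complexity $\Theta(1/\varepsilon)$ [2]. Its analysis was extended to uniform serial sampling in [3], to $\tau$-nice sampling in [4], and to arbitrary sampling in [1].

*2) Bounded Windows:* Patriksson [5] proved convergence when every $B$ consecutive iterations activate all blocks. Beck *et al.* [6] gave rates for the cyclic order. The closest result to ours is that of Braun *et al.* [7], who allow arbitrary active sets and obtain relative error $O(B/r)$ after $r$ windows of length $B$. We follow them in using inequality (4) below to control changes of the gradient. Window-dependent rates are also known for block coordinate descent [8]. These bounds become vacuous as $B\to\infty$.

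*3) Lower Bounds:* Sun and Ye [9] and Kamri *et al.* [10] show that the cyclic order can cost a factor polynomial in the number of blocks. The exponent of the accuracy is unaffected in those results.

### B. Unrestricted Orders in Other Problems

Relaxation in an unrestricted order is classical under strong convexity [11]. Amemiya and Ando [12] proved weak convergence of unrestricted products of finitely many orthogonal projections. We borrow their idea of induction on the number of distinct operators in a product. Dimension-dependent estimates for such products appear in [13].

Products of projections can diverge in norm [14], [15]. Those constructions turn a vector through many small angles at little cost, and use long runs to imitate a single exact operation. Both ideas enter Section IV. A related slowdown from repeated moves is known for best-response dynamics in congestion games [16].

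### C. Summary and Comparison of Related Work

**TABLE I. Dependence of the number of epochs on the accuracy**

| Activation rule | Epochs | Source |
|---|---|---|
| Fixed independent sampling | $O(1/\varepsilon)$ | [1], [3], [4] |
| Windows of length $B$ (counted in windows) | $O(B/\varepsilon)$ | [7] |
| Any order, short steps, $K\le3$ | $\tilde\Theta(\varepsilon^{-1})$ | This article |
| Any order, short steps, $K=4$ | $\tilde\Theta(\varepsilon^{-2})$ | This article |
| Any order, general $K$ | $\varepsilon^{-\Theta(2^{K/2})}$ | This article |

*Discussion 1:* To our knowledge, no dimension-free rate was known for smooth convex problems under an unrestricted order. Since our hard order is periodic, it also shows that the factor $B$ in [7] cannot be replaced by any function of $K$ once $K\ge4$.

## III. BCFW Under Arbitrary Order

### A. Problem Formulation

We minimize $f$ over $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_K$. Each $\mathcal M_i$ is a compact convex set of any finite dimension, and $\mathcal M$ has Euclidean diameter at most $D$. The function $f$ is convex with $L$-Lipschitz gradient on the ambient space. Define

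$$h(x)=f(x)-\min_{\mathcal M}f,\qquad g_i(x)=\max_{s_i\in\mathcal M_i}\langle\nabla_if(x),x_i-s_i\rangle,\qquad g_S=\sum_{i\in S}g_i .$$

Then $g_i\ge0$ and $h\le g_{[K]}$ on $\mathcal M$. A maximizer $s_i$ is the output of the partial linear oracle.

The step-size of [1] is defined through $p_{\min}$, which is no longer available. We therefore use steps that depend only on the current point.

*Definition 1 (Admissible Step):* A step $x\to x^+\in\mathcal M$ on a nonempty set $\mathcal T\subseteq[K]$ is *admissible* if it changes only blocks in $\mathcal T$ and

$$f(x)-f(x^+)\ge\gamma g_{\mathcal T}(x)-\tfrac12\gamma^2LD^2\quad\text{for all }\gamma\in[0,1], \tag{2}$$

$$\langle\nabla f(x^+),x-x^+\rangle\ge0. \tag{3}$$

Taking $\gamma=0$ shows that an admissible step never increases $f$.

*Proposition 1:* The following steps on $\mathcal T$ are admissible.

1. The *short step* $x_i^+=x_i+\gamma_i(s_i-x_i)$, where $\gamma_i=\min\{1,g_i(x)/(L\|s_i-x_i\|^2)\}$, with $\gamma_i=0$ if $g_i(x)=0$.
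2. The projected gradient step of size $1/L$.
3. Exact line search toward $(s_i)_{i\in\mathcal T}$.
4. Exact minimization over the blocks in $\mathcal T$.

*Proof:* Each rule minimizes either $f$ or its quadratic upper bound at $x$ over a set containing the Frank–Wolfe segment. This gives (2). Rules 1 and 2 satisfy $\langle\nabla f(x),x-x^+\rangle\ge L\|x-x^+\|^2$, which implies (3). For rules 3 and 4, (3) is the optimality condition at $x^+$. □

A *run* is a sequence of admissible steps $x^t\to x^{t+1}$ on arbitrary sets $\mathcal T^t$. Its first *epoch* ends as soon as every block has been activated, and later epochs are defined in the same way. Let $h_r$ be the error at the end of epoch $r$.

We define $N_K(\varepsilon)$ as the supremum, over all instances and runs, of the number of $r\ge1$ with $h_r>\varepsilon LD^2$. Restricting to short steps defines $N_K^{\rm ss}(\varepsilon)$.

### B. Gradient Drift

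In the rest of this section, we rescale so that $L=D=1$. We use the standard inequality [17, Th. 2.1.5]

$$\tfrac12\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)+\langle\nabla f(x),x-y\rangle. \tag{4}$$

It has two consequences. First, if a run leads from $x$ to $y$ using only blocks in $S$, then

$$\|\nabla f(y)-\nabla f(x)\|\le\sqrt{2g_S(x)}. \tag{5}$$

Second, a step on $\mathcal T$ that lowers $f$ by at most $\Delta\le1/2$ satisfies

$$\|\nabla f(x^+)-\nabla f(x)\|\le\sqrt{2\Delta},\qquad g_{\mathcal T}(x)\le\sqrt{2\Delta}. \tag{6}$$

The first bound in (6) follows from (3) and (4). For the second, (2) with $\gamma=1$ gives $g_{\mathcal T}(x)\le1$, and we then take $\gamma=g_{\mathcal T}(x)$.

*Definition 2 (Drift):* The *drift* of a finite run is $\max_t\|\nabla f(x^t)-\nabla f(x^0)\|$. Let $R_m(\Delta)$ be the supremum of the drift over runs that use at most $m$ distinct blocks and lower $f$ by at most $\Delta$ in total. Set $R_{-1}=R_0=0$.

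*Lemma 1:* Suppose that a finite run uses exactly the blocks in $S$, where $|S|=m\ge1$, and lowers $f$ by at most $\Delta\le1/2$. Then it has an iterate $x^a$, reached using at most $m-1$ blocks, with

$$g_S(x^a)\le m\big(R_{m-2}(\Delta)+3\sqrt\Delta\big).$$

*Proof:* Let $b$ be the first index with $\mathcal T^0\cup\dots\cup\mathcal T^b=S$. Let $a\le b$ be the last index with $\mathcal T^a\cup\dots\cup\mathcal T^b=S$. The steps before $x^a$ use at most $m-1$ blocks.

If $a<b$, then $\mathcal T^a$ contains a block absent from $\mathcal T^{a+1},\dots,\mathcal T^b$. Also, $\mathcal T^b$ contains a block absent from all earlier sets. These two blocks are distinct, so the run from $x^{a+1}$ to $x^b$ uses at most $m-2$ blocks. By (6),

$$\|\nabla f(x^t)-\nabla f(x^a)\|\le\sqrt{2\Delta}+R_{m-2}(\Delta)\qquad(a\le t\le b).$$

This also holds trivially if $a=b$.

For $i\in S$, take the first $t\in[a,b]$ with $i\in\mathcal T^t$. Then $x_i^t=x_i^a$, so

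$$g_i(x^a)\le g_i(x^t)+\|\nabla f(x^t)-\nabla f(x^a)\|\le2\sqrt{2\Delta}+R_{m-2}(\Delta).$$

Summing over $i\in S$ proves the lemma. □

*Lemma 2:* Let $\Delta\le1/2$ and $\omega_m=\Delta^{2^{-1-\lceil m/2\rceil}}$. For $1\le m\le K$, we have $R_m(\Delta)\le3K^2m\,\omega_m$, and the iterate in Lemma 1 satisfies $g_S(x^a)\le3K^4\omega_{m-2}$.

*Proof:* The sequence $\omega_m$ is nondecreasing, with $\omega_{-1}=\omega_0=\sqrt\Delta$ and $\omega_m=\sqrt{\omega_{m-2}}$. By Lemma 1 and induction on $m$,

$$g_S(x^a)\le m\big(3K^2(m-2)_++3\big)\omega_{m-2}\le3K^4\omega_{m-2}.$$

The drift up to $x^a$ is at most $R_{m-1}(\Delta)$. By (5), the drift from $x^a$ onward is at most $\sqrt6K^2\omega_m$. Adding the two bounds completes the induction. □

### C. Convergence Analysis for Any Number of Nodes

***Theorem 1:*** For all $K\ge1$ and $\varepsilon>0$,

$$N_K(\varepsilon)\le4\varepsilon\,(3K^4/\varepsilon)^{P}.$$

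In particular, $f(x^t)\to\min_{\mathcal M}f$ whenever every block is activated infinitely often.

*Proof:* We first bound $h_1$. Convexity and (2) give $\langle\nabla f(x),x-x^+\rangle\ge g_{\mathcal T}(x)-1/2$ for every step. Equivalently,

$$\sum_{i\in\mathcal T}\max_{s_i\in\mathcal M_i}\langle\nabla_if(x),x_i^+-s_i\rangle\le\tfrac12,$$

and every summand is nonnegative. Apply this to the last activation of block $i$ in the first epoch. Any two gradients on $\mathcal M$ differ by at most 1, so $g_i\le3/2$ at the end of that epoch. Hence $h_1\le3K/2$.

Now put $\Delta=h_r-h_{r+1}$. We claim that

$$h_{r+1}\le3K^4\Delta^{1/P}. \tag{7}$$

If $\Delta\le1/2$, apply Lemma 2 with $m=K$ to epoch $r+1$, and use $h_{r+1}\le h(x^a)\le g_{[K]}(x^a)$. Otherwise, (7) follows from $h_{r+1}\le3K/2$.

Let $\eta<3K/2$. By (7), the number of $r$ with $\eta<h_r\le2\eta$ is at most

$$1+\eta(3K^4/\eta)^P\le2\eta(3K^4/\eta)^P.$$

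Summing over $\eta=\varepsilon,2\varepsilon,4\varepsilon,\dots$ and using $P\ge2$ proves the theorem. □

### D. Sharper Analysis for at Most Four Nodes

Theorem 1 gives $O(1/\varepsilon)$ for $K\le2$. The next two cases need finer estimates of the drift.

***Theorem 2:*** For $\varepsilon\le1/2$,

$$N_3^{\rm ss}(\varepsilon)=O\big(\varepsilon^{-1}\log(1/\varepsilon)\big),\qquad N_4^{\rm ss}(\varepsilon)=O\big(\varepsilon^{-2}\log^{3/2}(1/\varepsilon)\big).$$

*Proof:* Restrict Definition 2 to short steps. Lemma 1 remains valid. Let $0<\Delta\le1/2$ and $\psi(\delta)=\sqrt{\delta\ln(e/\delta)}$. The function $\psi$ is concave and increasing on $[0,1]$.

*One block.* Consider a run on block $i$ with gaps $g^t$ and step-sizes $\gamma^t$. Step $t$ lowers $f$ by at least $\gamma^tg^t/2$. Divide the run into stages: a stage starting at $x^a$ ends at the first later iterate with gap at most $g^a/2$, or at the end of the run.

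Within a stage, $x_i^t$ is a convex combination of $x_i^a$ and oracle outputs. The oracle outputs have total weight at most $\sum_{l=a}^{t-1}\gamma^l$. Thus (4) gives

$$\tfrac12\|\nabla f(x^t)-\nabla f(x^a)\|^2\le g^a\sum_{l=a}^{t-1}\gamma^l\le2\sum_{l=a}^{t-1}\gamma^lg^l\le4\big(f(x^a)-f(x^t)\big).$$

By (6), $g^0\le1$. After $\lceil\log_2(1/\Delta)\rceil$ stages, either the run has ended or the gap is at most $\Delta$. In the latter case, (5) bounds the remaining drift by $\sqrt{2\Delta}$. The Cauchy–Schwarz inequality over the stages yields $R_1(\Delta)=O(\psi(\Delta))$.

*Two blocks.* Cut a run on a two-element set $S$ greedily into shortest pieces that use both blocks, with possibly one incomplete piece at the end. Each piece is a run on at most one block, followed by at most one more step. A piece that lowers $f$ by $\delta$ therefore has drift $O(\psi(\delta))$.

Let $M=\lceil\Delta^{-1/3}\rceil$. By concavity, the first $M$ pieces have total drift

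$$O\big(M\psi(\Delta/M)\big)=O\big(\Delta^{1/3}\sqrt{\log(1/\Delta)}\big).$$

If there are further pieces, one of the first $M$ lowers $f$ by at most $\Delta^{4/3}$. By Lemma 1, it contains an iterate with $g_S\le6\Delta^{2/3}$. By (5), the drift after that iterate is $O(\Delta^{1/3})$. Hence $R_2(\Delta)=O(\Delta^{1/3}\sqrt{\log(1/\Delta)})$.

*Counting epochs.* Let $\varepsilon\le\eta<3K/2$. By Lemma 1, an epoch ending with error above $\eta$ lowers $f$ by $\Omega(\eta^2/\log(1/\varepsilon))$ if $K=3$, and by $\Omega(\eta^3/\log^{3/2}(1/\varepsilon))$ if $K=4$. The dyadic count in the proof of Theorem 1 finishes the argument. □

## IV. A Periodic Order With Doubly Exponential Complexity

***Theorem 3:*** Let $K\ge4$ and $\varepsilon\le(10K)^{-7}$. There exist an instance on a product of $K$ $\ell_1$-balls, a starting point, and a periodic order with the following properties. Each step activates one block, and each period activates all blocks. Every run in this order has error greater than $\varepsilon LD^2$ after

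$$\big\lceil(10^6K^5\varepsilon)^{-Q}\big\rceil$$

periods.

### A. Construction Overview

We begin with one scalar variable carrying a linear objective of small slope $E$. Just before this variable is activated, a helper block almost cancels its partial gradient through a quadratic coupling. The activation then achieves almost nothing.

The helper pays for the coupling out of a linear term of its own, and recovers nearly all of the payment when the coupling is released. Its objective has scale $E^2$. A second helper of scale $E^4$ steers the first in the same way, and so on. Each level needs only two blocks.

Section IV-B builds this hierarchy under the temporary assumption that the last helper can be moved at will. Section IV-C realizes its motion by exact minimizations with favorable tie-breaking. Section IV-D removes both the tie-breaking and the exactness.

Let $k=\lfloor K/2\rfloor-1\ge1$. Fix $E\le1/(6400k^4)$ with $1/E$ an integer, and put $E_j=E^{2^j}$. For $0\le j\le k$, introduce two blocks

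$$v_j=(u_j,b_j)\in\mathbb R^j\times\mathbb R,\qquad c_j\in\mathbb R^{j+1}.$$

Let $\sigma_0$ be the empty vector, and define

$$\sigma_{j+1}=u_{j+1}-\frac{v_j-c_j}{E_j},\qquad\phi_j=b_j+\tfrac12\|\sigma_j\|^2,\qquad F_j=\sum_{i=0}^jE_i\phi_i .$$

Each $F_j$ is a convex quadratic. Since $E_{j+1}=E_j^2$,

$$\nabla_{v_j}F_j=E_j(\sigma_j,1),\qquad\nabla_{v_j}F_{j+1}=E_j\big[(\sigma_j,1)-\sigma_{j+1}\big],\qquad\nabla_{c_j}F_{j+1}=E_j\sigma_{j+1}. \tag{8}$$

### B. The Hierarchy of Helpers

A *level-$j$ state* assigns values to $v_j$ and to the *passive* blocks $v_i,c_i$ with $i<j$.

*Definition 3 (Plan):* A *level-$j$ plan with decrement $\alpha\in(0,1]$* is a finite sequence of level-$j$ states. Each move from one state to the next has a *label* $\mathcal T$, a set of passive blocks containing at most one member of each pair $\{v_i,c_i\}$. We require the following.

- **(P1)** Passive blocks outside $\mathcal T$ do not change, and $\nabla_{\mathcal T}F_j=0$ at both ends of the move.
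- **(P2)** Each move lowers $F_j$ by exactly $\alpha E_j$.
- **(P3)** Every state has $\|\sigma_j\|_\infty\le1$, $\|u_j\|_\infty\le2$, and $|b_j|\le k+1$. Every passive block has $\ell_1$-norm at most $5k$.

Primes denote values at the end of a move.

*Lemma 3 (Refinement):* For any integer $M\ge1$, each move of a plan can be divided into $M$ *fine moves* with the same label. Each fine move satisfies (P1), lowers $F_j$ by $\alpha E_j/M$, and obeys

$$\|v_j-v_j'\|_\infty\le\frac{8k}M,\qquad\|v_j-v_j'\|\le\frac{9k}M,\qquad\big\langle(\sigma_j',1),v_j-v_j'\big\rangle\ge\frac\alpha M-\frac{4k}{M^2}. \tag{9}$$

The new states satisfy (P3) with the weaker bound $|b_j|\le2k+1$. In particular, $\|v_j\|_1\le5k$.

*Proof:* Parametrize the segment of the original move by $\theta\in[0,1]$. The gradient is affine, so $\nabla_{\mathcal T}F_j$ vanishes on the whole segment. By (P1) and (8), the second derivative of $F_j$ in $\theta$ is $E_j\kappa$, where

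$$\kappa=\langle\sigma_j'-\sigma_j,u_j'-u_j\rangle\in[0,8k].$$

Add $\kappa\theta(1-\theta)/2\le k$ to $b_j$. This changes no gradient and no endpoint, and it makes $F_j$ affine in $\theta$. Take the states at $\theta=0,1/M,\dots,1$.

Each coordinate of $u_j$ has speed at most 4, and $b_j$ has speed at most $2(k+1)+4k\le8k$. This gives the first two bounds in (9). The exact Taylor expansion at the end of a fine move is

$$\frac{\alpha E_j}M=E_j\big\langle(\sigma_j',1),v_j-v_j'\big\rangle+\frac{E_j\kappa}{2M^2},$$

which gives the third. □

*Lemma 4 (Lifting):* For $j<k$, a level-$j$ plan with decrement $\alpha$ yields a level-$(j+1)$ plan with decrement $\beta=\alpha/(32k)$. Each move with label $\mathcal T$ is replaced by $8k/E_j$ groups of four moves, with labels

$$\emptyset,\qquad\mathcal T\cup\{v_j\},\qquad\emptyset,\qquad\{c_j\}.$$

The new final state extends the old one and has $\phi_{j+1}=0$.

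*Proof:* Apply Lemma 3 with $M=8k/E_j$. A fine move $z\to z'$ then has $\|v_j-v_j'\|_\infty\le E_j$ and lowers $F_j$ by $4\beta E_{j+1}$. Replace it by the states in Table II. The prescribed values of $\sigma_{j+1}$ and $\phi_{j+1}$ determine $u_{j+1}$ and $b_{j+1}$. State 4 of one group is state 0 of the next.

**TABLE II. One group of the lifted plan**

| State | Level-$j$ part | $c_j$ | $\sigma_{j+1}$ | $\phi_{j+1}$ | Label of incoming move |
|---|---|---|---|---|---|
| 0 | $z$ | $v_j$ | $0$ | $0$ | |
| 1 | $z$ | $v_j$ | $(\sigma_j,1)$ | $-\beta$ | $\emptyset$ |
| 2 | $z'$ | $v_j$ | $(\sigma_j',1)$ | $2\beta$ | $\mathcal T\cup\{v_j\}$ |
| 3 | $z'$ | $v_j$ | $0$ | $\beta$ | $\emptyset$ |
| 4 | $z'$ | $v_j'$ | $0$ | $0$ | $\{c_j\}$ |

Property (P1) follows from (8) and $\nabla_{\mathcal T}F_{j+1}=\nabla_{\mathcal T}F_j$. In state $l$, the value of $F_{j+1}$ is $F_j(z)-l\beta E_{j+1}$, which proves (P2).

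For (P3), every state has $\|\sigma_{j+1}\|_\infty\le1$, and the blocks $v_j$ and $c_j$ differ by at most $E_j$ in each coordinate. Hence $\|u_{j+1}\|_\infty\le2$. Also, $|b_{j+1}|\le2\beta+(j+1)/2\le k+1$. The two new passive blocks have $\ell_1$-norm at most $5k$ by Lemma 3. □

Thus one lifting squares the scale $E_j$, while the decrement shrinks only by the factor $32k$.

### C. Steering the Last Helper

The block $c_k$ has not yet been used. It becomes the center of a ball that softly confines $v_k$:

$$F=F_k+W(v_k-c_k),\qquad W(y)=\tfrac12(\|y\|-1)_+^2 .$$

The function $F$ is convex, and its gradient is 8-Lipschitz. Indeed, each quadratic term $\frac12\|E_ju_{j+1}-v_j+c_j\|^2$ has a 3-Lipschitz gradient, and terms whose indices have equal parity involve disjoint variables. The term with $W$ contributes at most 2.

Call a move $z\to z'$ on a set of blocks $\mathcal T$ *stable* if it changes only those blocks and the following holds. As $y\to z$, one can choose minimizers of $F$ over the blocks in $\mathcal T$, with the other blocks fixed as in $y$, that converge to $z'$.

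*Lemma 5:* A level-$k$ plan with decrement $200k^3\sqrt{E_k}$ yields a sequence of stable moves whose final state extends that of the plan. Each move with label $\mathcal T$ is replaced by $E_k^{-1/2}$ pairs of moves, with labels $\{c_k\}$ and $\mathcal T\cup\{v_k\}$. All blocks have $\ell_1$-norm at most $9k$ throughout.

*Proof:* Start with $c_k=v_k$, and apply Lemma 3 with the integer $M=E_k^{-1/2}$. For a fine move, put

$$q=(\sigma_k',1),\qquad\nu=q/\|q\|,\qquad\tau=E_k\|q\|,\qquad\xi=v_k-v_k'.$$

We have $1\le\|q\|\le2k$ and $0<\tau\le2kE_k\le1$. By (9), $\|\xi\|^2\le81k^2E_k$ and $\langle\nu,\xi\rangle\ge98k^2E_k$.

First, move $c_k$ to $v_k'+(1+\tau)\nu$. This point has $\ell_1$-norm at most $5k+2\sqrt{k+1}\le9k$. Moreover,

$$\|v_k-c_k\|^2=\|\xi-(1+\tau)\nu\|^2\le81k^2E_k-196k^2E_k+1+6kE_k<1 .$$

So $W=0$ at this value of $c_k$, and this remains true for all nearby $v_k$. The move is therefore stable.

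Second, perform the fine move. At its end, $\nabla W(v_k'-c_k)=-\tau\nu=-E_kq$. By (8) and (P1), the gradient of $F$ vanishes on $\mathcal T\cup\{v_k\}$. Thus the endpoint minimizes $F$ over these blocks.

This minimizer is unique. Along a segment of minimizers, every convex summand of $F$ must be affine, so every $\sigma_j$ is constant. The Hessian of $W$ is positive definite at $v_k'-c_k$, so $v_k$ is constant too. Whenever $v_{j+1}$ is constant, so is $v_j-c_j$. At most one of $v_j,c_j$ is free, so both are constant. Downward induction shows that the segment is a point.

Finally, uniqueness implies stability. On any small sphere around the minimizer, $F$ exceeds its minimum by a positive margin. The margin persists under small changes of the fixed blocks, and convexity then places a minimizer inside the sphere. □

### D. From Stable Moves to Admissible Steps

Let $z^0,\dots,z^J$ be the sequence from Lemma 5, with labels $\mathcal T_1,\dots,\mathcal T_J$. Odd moves use only $c_k$. Even moves use $v_k$ but not $c_k$. We use this alternation to drive a shift register that breaks ties. The register is a weighted version of the chain quadratic from first-order lower bounds [17].

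Introduce variables $w_1,\dots,w_J$ and the constant $w_0=1$. Store $w_t/J$ as an extra coordinate of block $c_k$ for odd $t$, and of block $v_k$ for even $t$. Define

$$Z(w)=z^0+\sum_{t=1}^Jw_t(z^t-z^{t-1}),$$

$$f_\lambda(z,w)=F(z)+\sum_{t=1}^J\lambda^t(w_t-w_{t-1})^2+\lambda^{J+1}\|z-Z(w)\|^2 .$$

Let $w^t$ consist of $t$ ones followed by zeros, so that $Z(w^t)=z^t$.

Constrain each block to the $\ell_1$-ball of radius $11k$. All points $(z^t,w^t)$ are interior to the product $\mathcal M$ of these balls. For $\lambda>0$, the function $f_\lambda$ is strongly convex. For small $\lambda$, we may take

$$L=9,\qquad D^2=121K^3. \tag{10}$$

*Lemma 6:* Start at $(z^0,w^0)$ and minimize $f_\lambda$ exactly within $\mathcal M$ over $\mathcal T_1,\dots,\mathcal T_J$ in turn. As $\lambda\to0$, the $t$th point converges to $(z^t,w^t)$.

*Proof:* Assume the claim for $t-1$. First minimize over the box $\mathcal U$ in which each free variable lies within 1 of its value in $(z^t,w^t)$. Call the minimizer $(z,w)$.

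The free register variables are the $w_l$ with $l\equiv t\pmod2$. For these, uniformly on $\mathcal U$,

$$\partial f_\lambda/\partial w_l=2\lambda^l\big(w_l-w_{l-1}+O(\lambda)\big).$$

The neighbor $w_{l-1}$ is fixed during this minimization. It tends to $w_{l-1}^{t-1}=w_l^t$, which is the center of the interval allowed for $w_l$. Hence $w_l\to w_l^t$. The fixed register variables tend to $w_l^{t-1}=w_l^t$. Therefore $Z(w)\to z^t$.

By stability, $F$ has minimizers $\hat z\to z^t$ with the same fixed blocks as $z$. For small $\lambda$, the point $(\hat z,w)$ lies in $\mathcal U$. Comparing it with $(z,w)$ and using $F(\hat z)\le F(z)$ gives

$$\|z-Z(w)\|\le\|\hat z-Z(w)\|\to0 .$$

Thus $(z,w)\to(z^t,w^t)$. For small $\lambda$, this point is interior to $\mathcal U$, so it is the unique unconstrained minimizer over $\mathcal T_t$. It also lies in $\mathcal M$, so it is the constrained minimizer. □

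*Lemma 7:* Fix a small $\lambda>0$. Replace each exact minimization in Lemma 6 by $m$ cyclic passes of admissible single-block steps through $\mathcal T_t$. As $m\to\infty$, the final point converges to the one obtained by exact minimization, uniformly over all admissible choices.

*Proof:* Let $\Pi_t:\mathcal M\to\mathcal M$ be exact minimization over $\mathcal T_t$. It is continuous, because the free blocks range over a fixed compact set and the minimizer is unique.

Apply Theorem 1 to $f_\lambda$ as a function of the blocks in $\mathcal T_t$. Together with strong convexity, it shows that $m$ passes from $x$ end within $o(1)$ of $\Pi_t(x)$. This bound is uniform in $x$ and in the admissible choices. Induction on $t$ completes the proof. □

### E. Analysis of the Construction

*Proof of Theorem 3:* Set $1/E=\lfloor1/(1089K^3\varepsilon)\rfloor$. By (10) and the assumption on $\varepsilon$,

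$$\varepsilon LD^2\le E\le2178K^3\varepsilon\le\frac1{400K^4}\le\frac1{6400k^4}.$$

Put $\alpha_0=200k^3(32k)^kE^{2^{k-1}}$. Since $2^{k-1}\ge k$, we have $\alpha_0\le(6400k^4E)^k\le1$.

*The order.* Take the level-0 plan that starts at $b_0=2$ and makes $\lceil1/\alpha_0\rceil$ moves with empty labels, each lowering $b_0$ by $\alpha_0$. It ends with $b_0\ge0$. Applying Lemma 4 $k$ times gives a level-$k$ plan with decrement $200k^3\sqrt{E_k}$. Lemmas 5–7 turn this plan into an order of single-block steps for $f_\lambda$.

*The error.* At $z^J$, we have $\phi_j=0$ for all $j\ge1$, so $F(z^J)\ge0$. The feasible point with $v_0=c_0=-2$ and all other variables zero has $F=-2E$. Also, $f_\lambda\to F$ uniformly on $\mathcal M$. Choose $\lambda$ small and then $m$ large. By Lemmas 6 and 7, every run in the constructed order ends with error greater than $E\ge\varepsilon LD^2$. By monotonicity, the same holds at all earlier times.

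*The number of periods.* The level-1 plan has at least $8k/(E\alpha_0)$ groups, each with labels $\emptyset,\{v_0\},\emptyset,\{c_0\}$. In every later replacement, the new labels and their number depend only on the level and the old label. All groups therefore produce the same sequence of activations, which we take as the period. By Lemmas 4 and 5, it contains all $2k+2$ blocks.

If $K$ is odd, add one block on which the objective does not depend, constrain it to an $\ell_1$-ball of the same radius, and activate it once per period. The values in (10) remain valid.

Since $Q=1+2^{k-1}$, $k+2\le2Q$, and $32k\le16K$, the number of periods is at least

$$\frac{8k}{E\alpha_0}=\frac{E^{-Q}}{25k^2(32k)^k}\ge(256K^2E)^{-Q}\ge(10^6K^5\varepsilon)^{-Q}.\qquad\square$$

***Corollary 1:*** For $K\ge4$ and $\varepsilon\le(10K)^{-7}$,

$$\varepsilon^{-Q/7}\le N_K^{\rm ss}(\varepsilon)\le N_K(\varepsilon)\le\varepsilon^{-2P}.$$

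Hence $\log N_K(\varepsilon)=\Theta(2^{K/2}\log(1/\varepsilon))$ with absolute constants, and the same holds for each rule of Proposition 1 separately. Moreover, $N_K^{\rm ss}(\varepsilon)=\tilde\Theta(\varepsilon^{-1})$ for $K\le3$, and $N_4^{\rm ss}(\varepsilon)=\tilde\Theta(\varepsilon^{-2})$.

*Proof:* After $r$ periods, at least $r$ epochs have ended. The displayed bounds follow from Theorems 1 and 3, because $10^6K^5\le\varepsilon^{-6/7}$ and $3K^4\le\varepsilon^{-1}$.

For $K\le4$, the upper bounds come from Theorems 1 and 2. For $K=4$, Theorem 3 has $Q=2$. For $K\le3$, use the standard $\Omega(1/\varepsilon)$ example of minimizing $\|x\|^2$ over a simplex from a vertex [2], adding idle blocks as needed. □

*Remark 1:* Theorem 3 is a worst-case statement. The instance depends on $\varepsilon$, its period is very long, and two of its blocks have large dimension. We do not claim that it arises from a linear model with one of the losses considered in [1].

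## V. Conclusion

For BCFW with short steps or line search, independence of the sampling is not needed for convergence. It is enough that every block is activated infinitely often. However, an unrestricted order raises the worst-case number of epochs from order $1/\varepsilon$ to $\varepsilon^{-\Theta(2^{K/2})}$, and for short steps the exponent first changes at four blocks.

Three questions remain open: the exact exponent for $K\ge5$, whether quadratic objectives admit the same slowdown, and how short the period of a hard order can be.
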